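\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\title{Nonlinear Hawkes Networks with Periodic Backgrounds Need Not Be Determined by Marginals of Any Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares estimators of a Hawkes network, including that of Cai, Zhang and Guan for inhibitory effects and time-varying backgrounds, use the data only through statistics of pairs of nodes. Pairs determine a stationary linear network. We show that, for nonlinear networks with time-varying backgrounds, no fixed number of nodes is enough. For every $K$ we construct two networks, with different edge sets and different steady-state laws, in which any $K$ nodes have exactly the same joint law over all time. The networks share a bounded threshold-linear link and the same periodic backgrounds. They have no hidden nodes, and each node has at most $K+3$ parents besides itself. They are refractory and strongly coupled: they forget their initial condition at a geometric rate, but violate the usual contraction condition. Conversely, for bounded links, bounded memory and at most $s$ parents per node, the marginals on $s+1$ nodes determine the law. For $s\ge4$, the smallest marginal size that suffices in this class thus lies between $s-2$ and $s+1$. We also show that, for bases of fixed dimension, the least squares statistics of two such networks are asymptotically indistinguishable after an arbitrarily small Gaussian perturbation on the root-$T$ scale.
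\end{abstract}

\section{Introduction}

Methods that learn a network from event times often begin by reducing the data to summaries of a few nodes at a time. Cross-correlograms, cross-spectra and covariances of binned counts involve two nodes, and a cumulant of order $K$ involves at most $K$. The least squares loss for the multivariate Hawkes process (Hawkes, 1971; Hansen et al., 2015) is also of this kind. It fits all candidate parents of a node jointly, but each entry of its Gram matrix and of its linear term is computed from at most two nodes. For stationary linear processes this reduction preserves identifiability, since the first two moments determine the network (Bacry and Muzy, 2016).

Cai, Zhang and Guan (2020), henceforth CZG, introduce a model with a Lipschitz link, inhibitory effects and time-varying backgrounds. They prove that penalized least squares recovers the edges, even when the number $s$ of parents per node grows. Their conditions include contraction of the interactions and accurate approximation of the intensity by a linear predictor. We ask how far the approach can be carried without these conditions. \textit{First}, could a better use of the same pairwise statistics recover every sparse network with bounded intensities? \textit{Second}, if pairs are not enough, would statistics of three nodes, or of some other fixed number of nodes, be enough?

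Earlier work on nonlinear Hawkes processes establishes identifiability from the full law (Sulem et al., 2021; Bonnet et al., 2023). Davis and Kresin (2026) study general estimating equations, with identification by the chosen equations as an assumption. Recent recovery guarantees for sparse networks include those of Linkerh\"agner et al.\ (2026) and, for excitatory networks with time-varying backgrounds, Mossel and Sridhar (2026). The closest negative results that we know concern second order statistics in the presence of an unobserved random signal (Hawkes, 1971; Jung and Lee, 2026). In the examples below all nodes are observed, the backgrounds are deterministic and may be known, and the agreement extends to any prescribed order.

We answer both questions in the negative, and determine the number of nodes required up to an additive constant. The results concern networks with a bounded link and bounded memory.
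\begin{description}
\item 1. (Indistinguishable networks.) For every $K$, there are two networks with the same periodic backgrounds, different edges and different steady-state laws, whose marginals on every $K$ nodes coincide. In particular, all their moments up to order $K$ coincide. The networks are refractory and do not satisfy the contraction conditions of CZG.
\item 2. (The required number of nodes.) If each node has at most $s\ge4$ parents besides itself, marginals on $s+1$ nodes always determine the steady-state law, and marginals on $s-3$ nodes need not.
\item 3. (A lower bound for least squares statistics.) Fix the dimensions of the bases, and add Gaussian noise of size $\epsilon T^{-1/2}$ to the statistics of CZG, for any $\epsilon>0$. Then no procedure based on these statistics does asymptotically better than guessing between two fixed networks with $s=7$.
\end{description}

The familiar parity example for graphical models does not give such a result. A Hawkes node with a monotone link responds to a linear form in its inputs. Given the law of those inputs, such a response is determined by its mean and its correlations with them; for threshold functions this is the theorem of Chow (1961). The inputs must therefore have different laws in the two networks. That difference has to be produced by the networks themselves, using nodes that are all open to inspection and that all fail with positive probability.

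Our construction borrows several ideas from cryptography. A conjunction can separate two laws with equal low dimensional marginals (Naor and Shamir, 1994; Bogdanov et al., 2016). A circuit can compute while revealing little through any few of its wires (Ishai et al., 2003), and our circuit is a variant of the masked tables of Coron (2014). Functions whose law is unaffected by fixing a few inputs go back to Chor et al.\ (1985). Simulating threshold circuits by spiking neurons is also classical (Maass, 1996). We combine these ideas in a feedback loop whose cancellation remains exact under random failures.

Section 2 defines the model and Section 3 recalls the least squares statistics. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplementary Materials.

\section{Model}
\subsection{Notation}
Write $[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$. For a binary vector $c$, let $|c|$ be its number of ones and $c_U$ its restriction to a set $U$ of coordinates. Total variation distance is denoted by $\mathrm{TV}$.

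\subsection{The nonlinear Hawkes network}
Following CZG, let $N=(N_j)_{j\in[p]}$ have intensities
\begin{equation}\label{model}
\lambda_j(t)=h\Big\{\nu_j(t)+\sum_{k=1}^p\int_{(-\infty,t)}\omega_{j,k}(t-u)\,\dd N_k(u)\Big\},\qquad j\in[p].
\end{equation}
The edge set is $\mE=\{(j,k):\omega_{j,k}\ne0\}$. A \textit{parent} of $j$ is a node $k\ne j$ with $(j,k)\in\mE$.

\begin{assumption}\label{a1}
The link $h\ge0$ is bounded and $1$-Lipschitz. The backgrounds $\nu_j$ are positive, bounded and measurable. The transfer functions $\omega_{j,k}$ are bounded, measurable and supported in $[0,b]$ for some $b<\infty$.
\end{assumption}

This implies Assumption 2 of CZG and their conditions on the link and the backgrounds. It omits the contraction conditions on the matrix $(\int|\omega_{j,k}|)_{j,k}$ in their Assumptions 1 and 3. Under Assumption \ref{a1}, equation \eqref{model} has a unique solution in law on $\mathbb R$, which we call the \textit{steady state}. The process started from an empty history can be coupled to agree with it after a time with exponential tails (Lemma \ref{l:steady}).

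Two networks on the same nodes are \textit{$K$-indistinguishable} if, for every $S\subset[p]$ with $|S|\le K$, the whole process $(N_j)_{j\in S}$ has the same law in their steady states.

\section{Estimation}
The estimator of CZG uses a basis $\phi_0$ of dimension $m_0$ for the backgrounds and a basis $\phi_1$ of dimension $m_1$ for the transfer functions. Put $\Psi_0=\phi_0$ and $\Psi_k(t)=\int_{[0,t)}\phi_1(t-u)\,\dd N_k(u)$, and stack these vectors into $\Psi$. The least squares loss for node $j$ is $-2\beta^\top\alpha_j+\beta^\top G\beta$, where
\[
\alpha_j=\frac1T\int_0^T\Psi(t)\,\dd N_j(t),\qquad G=\frac1T\int_0^T\Psi(t)\Psi(t)^\top\dd t .
\]
Let $D_T$ be the vector of all entries of $\alpha_1,\ldots,\alpha_p$ and $G$. The standardized group lasso penalty of CZG is computed from $G$, so their entire solution path is a function of $D_T$. Each coordinate of $D_T$ involves at most two nodes.

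\section{Theoretical Properties}
\subsection{Indistinguishable networks}

\begin{thm}\label{t1}
Let $h(x)=\min\{(x-1)_+,1\}$. For every $K\ge1$, there are two networks on the same finite set of nodes that satisfy Assumption \ref{a1} and have the following properties.
\begin{description}
\item{(i)} They have the same periodic, piecewise smooth backgrounds, with values in $(0,2)$. Their transfer functions are step functions, and each node has at most $K+3$ parents.
\item{(ii)} They are $K$-indistinguishable.
\item{(iii)} Their edge sets $\mE_1,\mE_2$ differ, and so do their steady-state laws. A test based on one full trajectory distinguishes them consistently as $T\to\infty$.
\end{description}
\end{thm}

The upper bound of $h$ is never reached in the construction. The same processes therefore arise from the link $\max(0,x)$ with the backgrounds $\nu_j-1$, which change sign.

The networks contain a number of targets, each with two candidate sources. The first source inhibits the target in network 1, and the second does so in network 2. There is no other difference. Each target also has $K+2$ blockers, and can fire only if all of them are silent.

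A controller, built from further nodes, watches for targets that were unblocked but did not fire. These events tell it which network it belongs to. It then unblocks each target slightly more often when the true source is active, which cancels the visible effect of that source. The adjustment changes no marginal on $K$ nodes, and the controller computes in masked form, so that its own nodes do not reveal what it has learned.

The time-varying backgrounds have two roles. They synchronize the computation, and they allow an inhibitory input to change the probability of an event without changing the distribution of its time.

\subsection{The required number of nodes}

\begin{thm}\label{t2}
Consider two networks that satisfy Assumption \ref{a1} and have at most $s$ parents per node. If they are $(s+1)$-indistinguishable, their steady-state laws are equal.
\end{thm}

Let $K^*(s)$ be the least $K$ such that $K$-indistinguishability implies equality of the steady-state laws, for all $p$ and all pairs of networks as in Theorem \ref{t2}. Taking $K=s-3$ in Theorem \ref{t1} gives the following.

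\begin{cor}\label{c1}
For every $s\ge4$, we have $s-2\le K^*(s)\le s+1$.
\end{cor}

For stationary linear networks two nodes suffice, whatever the value of $s$. In the present class one may have to examine almost as many nodes as there are in a full neighborhood.

\subsection{Network structure recovery}
Equality of the marginals does not make the joint law of all pairwise statistics equal. Taking $K=4$, however, matches both their means and their covariances.

\begin{thm}\label{t3}
Observe one of the two networks constructed for Theorem \ref{t1} with $K=4$ on $[0,T]$, starting from an empty history. Let $m_0$ and $m_1$ be fixed. The basis functions may depend on $T$, provided that they are uniformly bounded and that $\phi_1$ is supported in a fixed bounded interval. Fix $\epsilon>0$ and put $\widetilde D_T=D_T+\epsilon T^{-1/2}W$, where $W$ is an independent standard Gaussian vector. Then the total variation distance between the two laws of $\widetilde D_T$ tends to zero. Consequently, every estimator $\hat\mE$ computed from $\widetilde D_T$ satisfies
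\[
\PP_1(\hat\mE\ne\mE_1)+\PP_2(\hat\mE\ne\mE_2)\ge1-o(1).
\]
\end{thm}

The estimator may know the link, the backgrounds and the two candidate networks. The noise is used only to pass from weak convergence to convergence in total variation.

\section{Discussion}
Once the contraction and linear approximation conditions are dropped, summaries of a fixed number of nodes cannot identify every sparse network with a bounded link. Likelihood methods are not affected, because they evaluate the link at a function of all the parents together.

The construction uses strong coupling, refractoriness, a positive threshold and discontinuous periodic backgrounds. We do not know whether examples exist for every $K$ under contraction, with constant backgrounds, or with the link $\max(0,x)$ and positive backgrounds. The number of nodes grows very quickly with $K$, and we have not tried to reduce it. The exact value of $K^*(s)$ among the four possibilities in Corollary \ref{c1} is also open.

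\section*{References}
{\small
\begin{description}\itemsep0pt
\item Bacry, E. and Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \textit{IEEE Transactions on Information Theory}, 62, 2184--2202.
\item Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. \textit{CRYPTO}.
\item Bonnet, A., Martinez Herrera, M. and Sangnier, M. (2023). Inference of multivariate exponential Hawkes processes with inhibition and application to neuronal activity. arXiv:2205.04107.
\item Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. \textit{Annals of Probability}, 24, 1563--1588.
\item Cai, B., Zhang, J. and Guan, Y. (2020). Latent network structure learning from high dimensional multivariate point processes. arXiv:2004.03569.
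\item Chor, B., Goldreich, O., H{\aa}stad, J., Friedman, J., Rudich, S. and Smolensky, R. (1985). The bit extraction problem or $t$-resilient functions. \textit{FOCS}.
\item Chow, C. K. (1961). On the characterization of threshold functions. \textit{Symposium on Switching Circuit Theory and Logical Design}.
\item Coron, J.-S. (2014). Higher order masking of look-up tables. \textit{EUROCRYPT}.
\item Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
\item Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. \textit{Bernoulli}, 21, 83--143.
\item Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \textit{Biometrika}, 58, 83--90.
\item Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. \textit{CRYPTO}.
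\item Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
\item Linkerh\"agner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmani\'c, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
\item Maass, W. (1996). Lower bounds for the computational power of networks of spiking neurons. \textit{Neural Computation}, 8, 1--40.
\item Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.
\item Naor, M. and Shamir, A. (1994). Visual cryptography. \textit{EUROCRYPT}.
\item Sulem, D., Rivoirard, V. and Rousseau, J. (2021). Bayesian estimation of nonlinear Hawkes process. arXiv:2103.17164.
\end{description}}

\newpage
\appendix
\renewcommand{\thesubsection}{A\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
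\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proofs}
\subsection{Technical lemmas}
The five lemmas below are proved in Sections \ref{p:steady}--\ref{p:circuit}. The first is standard.

\begin{lemma}\label{l:steady}
Under Assumption \ref{a1}, the steady state exists and is unique in law. It can be constructed from Poisson noise together with the processes started from an empty history at each time $r$. The process started at $r$ uses only the noise after $r$, and agrees with the steady state on $[r+u,\infty)$ except with probability at most $Ce^{-u/C}$, where $C$ depends only on the network.
\end{lemma}

A \textit{binary network} is a finite list of at least two nodes that are updated in cyclic order. At each update, a node draws a new bit given the latest bits of its parents. We allow two kinds of nodes.
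\begin{description}
\item[i.] An \textit{ordinary} node has a success probability $\rho\in(0,1)$ and a drive. The drive is an integer-valued affine function of its parents' bits that never exceeds $1$ along a trajectory. The new bit is Bernoulli$(\rho)$ if the drive equals $1$, and is $0$ otherwise. A \textit{coin} is an ordinary node with constant drive $1$.
\item[ii.] A \textit{target} has one source bit $a$ and a vector $y$ of blocker bits. Its new bit is Bernoulli with mean $q_a\ind\{y=0\}$, where $0<q_1<q_0<1$.
\end{description}

\begin{lemma}\label{l:embed}
Consider a binary network run over all integer periods. There is a network satisfying Assumption \ref{a1}, with the link of Theorem \ref{t1} and the same parents, whose steady state has one event for each bit equal to $1$ and no other events. The event times are drawn independently of each other and of all the bits. The transfer functions are step functions, and the backgrounds are periodic and piecewise smooth with values in $(0,2)$. Neither the backgrounds nor the laws of the event times depend on which nodes are the sources of the targets.
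\end{lemma}

Fix $K\ge1$ and put $M=K+2$. A \textit{cell} receives a \textit{command} $c\in\{0,1\}^{M\times K}$ with law $g$, and has a parameter $q$. From independent fair bits $e_{ml},e'_m$ it forms the \textit{leaves} $v$, the \textit{blockers} $y$ and the \textit{target} $z$:
\begin{equation}\label{cell}
v_{ml}=c_{ml}e_{ml},\qquad y_m=e'_m\ind\{v_{m1}=\cdots=v_{mK}=0\},\qquad z\sim\text{Bernoulli}(q\ind\{y=0\}).
\end{equation}
The \textit{items} of the cell are the pairs $(c_{ml},v_{ml})$, the bits $y_m$ and the bit $z$. Let $g_0$ be the uniform law on commands.

\begin{lemma}\label{l:cell}
There is a rational signed measure $\sigma$ of total mass zero, depending only on $K$, with the following property. Suppose that $0<q_1<q_0\le1$ and that
\begin{equation}\label{g1}
g_1=g_0+(q_0/q_1-1)\sigma
\end{equation}
is nonnegative. Then every set of at most $K$ items has the same joint law under $(g,q)=(g_0,q_0)$ as under $(g,q)=(g_1,q_1)$.
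\end{lemma}

Give the cell two independent fair \textit{sources} $x^1,x^2$. For $\theta\in\{1,2\}$, let $\Pi_\theta$ be the law of $(x^1,x^2,c,v,y,z)$ when the cell uses $(g_a,q_a)$ with $a=x^\theta$. The \textit{data} of the cell are $d=(x^1,x^2,y,z)$. For $n$ cells, write $\mathbf x,\mathbf c,\mathbf d$ for the lists of their sources, commands and data, and put
\[
Q_\theta(\mathbf c\mid\mathbf x)=\prod_{i=1}^n g_{x_i^\theta}(c_i).
\]
The next lemma supplies a single controller that works for both values of $\theta$.

\begin{lemma}\label{l:control}
There are rational numbers $0<q_1<q_0<1$ for which $g_1>0$, an integer $n$, and a probability kernel $R(\mathbf c\mid\mathbf x,\mathbf d)$ with rational entries, such that the following holds for $\theta=1,2$. If $\mathbf d$ consists of the data of $n$ independent cells with law $\Pi_\theta$, then for all fixed $\mathbf x,\mathbf c$ and all $I\subset[n]$ with $|I|\le2K$,
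\begin{equation}\label{resilient}
\EE\{R(\mathbf c\mid\mathbf x,\mathbf d)\mid\mathbf d_I\}=Q_\theta(\mathbf c\mid\mathbf x).
\end{equation}
\end{lemma}

\begin{lemma}\label{l:circuit}
For every $f:\{0,1\}^r\to\{0,1\}$ with $r\ge1$, there is a feed-forward circuit of ordinary nodes, each with at most three parents, that reads external bits $w\in\{0,1\}^r$ and has an output node $v$ with $\PP(v=1\mid w)=f(w)/2$. For every set $O$ of at most $K$ nodes of the circuit, there is a set $V\subset[r]$ with $|V|\le|O|$ such that the joint law of $v$ and the bits of $O$, given $w$, depends on $w$ only through $(w_V,f(w))$.
\end{lemma}

We say that the inputs in $V$ are \textit{leaked} by $O$.

\subsection{Proof of Theorem \ref{t1}}
\textbf{Step 1: the networks.} Take $q_0,q_1,n$ and $R$ from Lemma \ref{l:control}, and let $L\ge2$ be a common denominator of the entries of $R$. There is a function $F$ such that $F(\mathbf x,\mathbf d,\xi)$ has law $R(\cdot\mid\mathbf x,\mathbf d)$ when $\xi$ is uniform on $\mathbb Z/L\mathbb Z$.

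A \textit{seed} consists of $L-1$ coins, the $i$th with success probability $1/(L-i+1)$. Its value is the index of the first success, or $0$ if there is none. This value is uniform on $\mathbb Z/L\mathbb Z$.

We use two disjoint banks of nodes, one in even rounds and the other in odd rounds. A period consists of two rounds. In round $t$, the nodes of the active bank are updated in the following order.
\begin{description}
\item[i.] Draw the $2n$ fair sources $\mathbf x_t$ and $K+1$ seeds. Let $\xi_t$ be the sum of the seed values modulo $L$. Define $\mathbf c_t=F(\mathbf x_t,\mathbf d_{t-1},\xi_t)$, where $\mathbf d_{t-1}$ is read from the other bank. Here $\xi_t$ and $\mathbf c_t$ are functions of the bits, and are not themselves nodes.
\item[ii.] For each coordinate of $\mathbf c_t$, run a separate circuit from Lemma \ref{l:circuit} whose function $f$ is that coordinate. Its inputs are $\mathbf x_t$, $\mathbf d_{t-1}$ and the seed coins. Its output is the corresponding leaf.
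\item[iii.] In each cell, update the blockers, with drives $1-\sum_l v_{ml}$ and success probability $1/2$. Then update the target. In network $\theta$, the source of target $i$ is $x_i^\theta$.
\end{description}
Given the sources and commands, the cells are independent and follow \eqref{cell}. Circuit nodes have at most three parents, blockers have $K$, and targets have $K+3$.

The sequence $(\mathbf d_t)$ is a Markov chain. By \eqref{resilient} with $I=\emptyset$, the law of the data of $n$ independent $\Pi_\theta$ cells is invariant in network $\theta$. Run this chain in stationarity over $t\in\mathbb Z$, and apply Lemma \ref{l:embed}. This gives two Hawkes networks satisfying (i). Since event times are attached in the same way in both, it suffices to prove (ii) for the bits.

\medskip\noindent
\textbf{Step 2: removing the circuit nodes.} Fix a set of at most $K$ observed nodes. In each round, call a pair $(c_{ml},v_{ml})$ \textit{exposed} if its circuit contains an observed node, possibly the leaf itself. Call a source, seed coin, blocker or target exposed if it is observed, or if it is leaked by the observed nodes of a circuit in this round or the next. Let $E_t$ be the list of exposed variables of round $t$.

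An observed node in the active bank exposes at most one item of round $t$, and at most one source or seed coin of round $t$. Indeed, any blocker or target that it leaks belongs to round $t-1$. The observed nodes in the other bank expose at most one variable of round $t$ each. Hence in every round there are at most $K$ exposed items, at most $K$ seeds with an exposed coin, and at most $2K$ cells with an exposed item or source.

Condition on the sources, seed coins, leaves, blockers and targets of all rounds. A circuit affects these variables only through its output. The circuits are therefore conditionally independent, and each has its conditional law given its own inputs and output. By Lemma \ref{l:circuit}, the conditional law of its observed bits depends only on its leaked inputs and its pair $(c_{ml},v_{ml})$. All of these are exposed, and the circuits are the same in both networks. It thus suffices to show that the law of $(E_t)_{t\in\mathbb Z}$ does not depend on $\theta$.

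\medskip\noindent
\textbf{Step 3: the exposed variables.} Fix $t_0$. We claim that for every $t\ge t_0$, conditionally on $E_{t_0},\ldots,E_{t-1}$ and the exposed seed coins of round $t$, the cells of round $t$ are independent with law $\Pi_\theta$.

For $t>t_0$, let $I$ be the set of cells with an exposed variable in round $t-1$. For $t=t_0$, let $I=\emptyset$. Condition on $E_{t_0},\ldots,E_{t-1}$ and on all the variables $(x^1,x^2,c,v,y,z)$ of the cells in $I$ in round $t-1$. The other cells of that round are then independent with law $\Pi_\theta$. This follows from the induction hypothesis if $t>t_0$, and from stationarity if $t=t_0$.

The sources and seeds of round $t$ are independent of the past. At least one seed has no exposed coin, so $\xi_t$ is uniform given the past, the sources $\mathbf x_t$ and the exposed seed coins. By \eqref{resilient}, the conditional law of $\mathbf c_t$, given also $\mathbf x_t$ and those coins, is $Q_\theta(\cdot\mid\mathbf x_t)$. Together with \eqref{cell}, this proves the claim.

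It follows that the $E_t$ are independent, and that within a round the cells and the exposed seed coins are independent. Each cell has at most $K$ exposed items. By Lemma \ref{l:cell}, their law given the sources is the same whether $x^\theta$ equals $0$ or $1$, and so does not depend on $\theta$. This proves (ii).

\medskip\noindent
\textbf{Step 4: the networks differ.} Target $i$ has $x_i^1$ as a parent only in network 1. In network $\theta$,
\[
\PP(z_i=1\mid y_i=0,\ x_i^1,\ x_i^2)=q_{x_i^\theta}.
\]
The event $\{y_i=0,\ x_i^1=1,\ x_i^2=0\}$ has positive probability in both networks. On this event the target fires with probability $q_1$ in network 1 and $q_0$ in network 2. By Lemma \ref{l:steady}, covariances between bounded functions of distant periods decay geometrically. The empirical conditional frequency therefore converges in probability to the corresponding value, which proves (iii). \eop

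\subsection{Proof of Theorem \ref{t2}}
Regard the intensities $\lambda_j^1,\lambda_j^2$ of the two networks as bounded predictable functions of the trajectory. Fix $j$ and a bounded interval $J$, and write $\langle H,H'\rangle_\theta=\EE_\theta\int_JHH'\,\dd t$. Let $S$ consist of $j$ and its parents in network 1. Then $|S|\le s+1$, and $\lambda_j^1$ depends only on the nodes in $S$. Hence
\[
\langle\lambda_j^1,\lambda_j^2\rangle_2=\EE_2\int_J\lambda_j^1\,\dd N_j=\EE_1\int_J\lambda_j^1\,\dd N_j=\|\lambda_j^1\|_1^2=\|\lambda_j^1\|_2^2,
\]
where the subscript of a norm indicates the network. It follows that
\[
\|\lambda_j^1-\lambda_j^2\|_2^2=\|\lambda_j^2\|_2^2-\|\lambda_j^1\|_1^2 .
\]
Exchanging the networks shows that the right side is also nonpositive. Thus $\lambda_j^1=\lambda_j^2$ almost everywhere under the steady state of network 2, for every $j$. That process therefore solves \eqref{model} for network 1, and Lemma \ref{l:steady} gives the result. \eop

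\subsection{Proof of Theorem \ref{t3}}
In the constructed networks each node has at most one event per period. This holds in the steady state and also after a start from an empty history at the beginning of a period. Thus $TD_T$ is a sum of $O(T)$ uniformly bounded vectors, one for each period. Each of them depends on the events within a fixed distance of its period.

By Lemma \ref{l:steady}, replacing the observed process by the steady state changes $\sqrt T D_T$ by $o_p(1)$. We may therefore work in the steady state. Each coordinate of $D_T$ involves at most two nodes, and the networks are $4$-indistinguishable. Hence $D_T$ has the same mean $\bar D_T$ in both, and $X_T=\sqrt T(D_T-\bar D_T)$ has the same covariance matrix $\Sigma_T$. By Lemma \ref{l:steady}, covariances of the summands decay geometrically, so $\Sigma_T$ is bounded.

Recompute each summand from the process started $\ell=\lceil C'\log T\rceil$ periods earlier. For large $C'$, no summand changes except with probability $O(T^{-3})$. The mean and covariance of $X_T$ then change by $o(1)$. The new summands are bounded and $O(\ell)$-dependent. A joint cumulant of $r$ of them vanishes unless their indices lie within $O(r\ell)$ of each other. The cumulants of the modified $X_T$ of order $r\ge3$ are therefore $O(T^{1-r/2}\ell^{r-1})=o(1)$.

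Along any subsequence on which $\Sigma_T$ converges, $X_T$ consequently has the same Gaussian limit in both networks. After convolution with the law of $\epsilon W$, the two densities converge pointwise to the same density, and so in $L^1$ by Scheff\'e's lemma. Every subsequence has a further subsequence of this kind, so the total variation distance tends to zero. The bound on the errors follows because $\mE_1\ne\mE_2$. \eop

\subsection{Proof of Lemma \ref{l:steady}}\label{p:steady}
Let $\Lambda=\sup h$, and take $p$ independent unit-rate Poisson processes on $\mathbb R\times[0,\Lambda]$. Accept a point $(t,a)$ of the $j$th process when $a\le\lambda_j(t)$. The accepted points have intensity $\lambda_j$, and every solution of \eqref{model} has this representation on an enlarged probability space (Br\'emaud and Massouli\'e, 1996, Lemmas 3 and 4).

Call a time interval of length $b$ a gap if it contains no Poisson point. After a gap the earlier history has no effect, and the accepted points are determined one at a time. Gaps occur arbitrarily far in the past, which gives existence and uniqueness. Any two versions agree after the first gap that follows their starting times. An interval of length $u$ contains no gap with probability at most $(1-e^{-p\Lambda b})^{\lfloor u/b\rfloor}$. \eop

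\subsection{Proof of Lemma \ref{l:embed}}
We first use the link $x_+$ and signed backgrounds $\mu_j$. Number the updates consecutively, with a period starting at update $0$, and give update $i$ the window $[2i,2i+1)$. If a parent is updated $k$ steps before its child, where $1\le k<p$, take its transfer function to be constant on $(2k-1,2k+1)$ and zero elsewhere. Throughout the child's window, this parent contributes the constant times its latest bit.

For an ordinary node, choose these constants and the background in its window so that the linear predictor is $-\log(1-\rho)$ times the drive. If the drive is $1$, a first event occurs in the window with probability $\rho$, and its time has a fixed conditional law. Otherwise no event occurs.

For a target, put $\kappa=q_1/q_0$ and $\eta=\log\{(1-q_1)/(1-q_0)\}>0$. At time $u\in[0,1)$ from the start of its window, use the background
\[
\mu(u)=\frac{\eta}{1-\kappa e^{-\eta u}}>\eta .
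\]
Give the source the weight $-\eta$, and each blocker the weight $-\sup\mu$. An active blocker silences the target. If no blocker is active and the source bit is $a$, direct integration gives
\[
1-\exp\Big\{-\int_0^u(\mu(t)-a\eta)\,\dd t\Big\}=\kappa^a\,\frac{e^{\eta u}-1}{e^{\eta u}-\kappa},\qquad a=0,1 .
\]
At $u=1$ this equals $\kappa^aq_0=q_a$. Given that a first event occurs, its time has a law that does not depend on $a$.

Choose $C\ge1$ larger than the sum, for any node, of its positive weights and the supremum of the absolute value of its background in its window. Set each background to $-C$ outside the node's windows, and give each node the self-transfer function $-C\ind_{(0,1]}$. A node is then silent outside its windows, and is silent for the rest of a window after its first event.

Now attach independent event times, with the conditional laws just described, to the bits of the binary network. The resulting point process has the prescribed intensities, and these are bounded. Take $A$ larger than this bound and than every $\sup|\mu_j|$. Dilate time by $A$, and use the backgrounds $\nu_j(t)=1+\mu_j(t/A)/A$ and the transfer functions $\omega_{j,k}(t/A)/A$. The dilated process solves \eqref{model} with $h(x)=\min\{(x-1)_+,1\}$. By Lemma \ref{l:steady}, it is the steady state. \eop

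\subsection{Proof of Lemma \ref{l:cell}}
\textbf{Step 1: one row.} Put $k=\lfloor(K-1)/2\rfloor$. Hermite interpolation gives a rational polynomial $H$ of degree at most $2k+1\le K$ with
\[
H(1)=1,\qquad H(1/2)=2,\qquad H^{(r)}(1)=H^{(r)}(1/2)=0\quad(1\le r\le k).
\]
In this step $c\in\{0,1\}^K$ denotes one row of the command, with leaves $v$ and blocker $y$. Let $\tau$ be the permutation invariant signed measure on $\{0,1\}^K$ with $\sum_c\tau(c)\zeta^{|c|}=H(\zeta)$.

By symmetry, $\sum_c\tau(c)\zeta^{|c|}\prod_{l\in S}c_l$ is a constant multiple of $\zeta^{|S|}H^{(|S|)}(\zeta)$. It therefore vanishes at $\zeta=1$ and $\zeta=1/2$ when $1\le|S|\le k$. Expanding the indicator of $\{c_U=a\}$ in monomials gives, for $|U|\le k$,
\begin{equation}\label{row}
\sum_{c:\,c_U=a}\tau(c)=\ind\{a=0\},\qquad \sum_{c:\,c_U=a}\tau(c)2^{-|c|}=2\cdot\ind\{a=0\}.
\end{equation}
When $c_U=a$, equation \eqref{cell} gives
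\[
\PP(v_U=a',\ y=0\mid c)=\PP(v_U=a'\mid c_U=a)\Big(1-\tfrac12\ind\{a'=0\}\,2^{|a|-|c|}\Big).
\]
Hence
\begin{equation}\label{null}
\sum_{c:\,c_U=a}\tau(c)\,\PP(v_U=a',\ y=0\mid c)=0\qquad\text{for all }a,a'\text{ and }|U|\le k.
\end{equation}
Indeed, if $a\ne0$, both sums in \eqref{row} vanish. If $a=0$, only $a'=0$ is possible, and the result is $1-\frac12\cdot2=0$.

\medskip\noindent
\textbf{Step 2: the cell.} Let $\tau'$ be the uniform law on $\{0,1\}^K$ minus $\tau$. It has total mass zero. For $S\subset[M]$, let $\tau_S$ be the product measure with factor $\tau$ on the rows in $S$ and $\tau'$ on the others. Then $g_0=\sum_S\tau_S$. Define
\[
\sigma=\sum_{|S|\le1}\tau_S .
\]

Consider an event that specifies the values of at most $K$ items other than $z$. Its conditional probability given the command is a product over the rows, and at most $K$ factors differ from $1$. Each term of $\sigma$ has the factor $\tau'$ on at least $M-1=K+1$ rows, and so on a row that the event does not involve. The integral against $\sigma$ is therefore zero. In particular $\sigma$ has total mass zero, and the event has the same probability under $g_0$ and $g_1$.

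Next consider an event $B\cap\{z=1\}$, where $B$ specifies at most $K-1$ other items. The difference between its two probabilities is the integral of $\PP(B,\ y=0\mid c)$ against
\[
q_1g_1-q_0g_0=-(q_0-q_1)\sum_{|S|\ge2}\tau_S .
\]
The integrand is again a product over the rows. Since $2(k+1)>K-1$, at most one row contains more than $k$ specified pairs. Every $S$ in the sum therefore includes a row with at most $k$ specified pairs, and the integral over that row vanishes by \eqref{null}. The two probabilities are thus equal. Events with $z=0$ follow by subtraction. \eop

\subsection{Proof of Lemma \ref{l:control}}
Write $q_0=1-\gamma$ and $q_1=1-\delta$, where $0\le\gamma<\delta$. By \eqref{g1}, $g_1/g_0=1+O(\delta)$ uniformly, so $g_1>0$ for small $\delta$. All constants in this proof depend only on $K$. Let $\pi_a$ be the probability of $y=0$ under $g_a$. Then $\pi_0\ge2^{-M}$. Lemma \ref{l:cell}, applied to the item $z$, gives $q_1\pi_1=q_0\pi_0$, so $\pi_1\ge\pi_0$.

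\medskip\noindent
\textbf{Step 1: an unbiased vote.} Call a cell a \textit{witness} for $\theta$ if $x^\theta=1$, $x^{3-\theta}=0$, $y=0$ and $z=0$. This has probability $\pi_1\delta/4$ under $\Pi_\theta$, and $\pi_0\gamma/4$ under $\Pi_{3-\theta}$.

Divide $n=Jn_0$ cells into $J=4K+1$ blocks of size $n_0$. Let $\chi_j^\theta$ indicate that block $j$ contains a witness for $\theta$. Its means under $\Pi_\theta$ and $\Pi_{3-\theta}$ are, respectively,
\[
\beta_1=1-(1-\pi_1\delta/4)^{n_0},\qquad \beta_0=1-(1-\pi_0\gamma/4)^{n_0}<\beta_1 .
\]
Thus $\zeta_j^\theta=(\chi_j^\theta-\beta_0)/(\beta_1-\beta_0)$ has mean $1$ under $\Pi_\theta$ and mean $0$ under $\Pi_{3-\theta}$.

Let
\[
\mathrm{Maj}(\zeta)=\sum_{S\subset[J],\ |S|>2K}\ \prod_{j\in S}\zeta_j\prod_{j\notin S}(1-\zeta_j)
\]
be the multilinear extension of the majority function. If $2K+1$ arguments equal $1$, its value is $1$, whatever the real values of the others. If $2K+1$ arguments equal $0$, its value is $0$.

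Put $Z^\theta=\mathrm{Maj}(\zeta_1^\theta,\ldots,\zeta_J^\theta)$. A set $I$ of at most $2K$ cells misses at least $2K+1$ blocks. By independence and multilinearity,
\begin{equation}\label{vote}
\EE(Z^\theta\mid\mathbf d_I)=
\begin{cases}1&\text{under }\Pi_\theta,\\0&\text{under }\Pi_{3-\theta}.\end{cases}
\end{equation}

\medskip\noindent
\textbf{Step 2: the kernel.} Fix $\mathbf x$ and suppress it from the notation. Let $\Delta=\mathrm{TV}(Q_1,Q_2)$, and let $Q_*=\min(Q_1,Q_2)/(1-\Delta)$, which is a strictly positive probability law. Define
\[
R(\cdot\mid\mathbf x,\mathbf d)=Q_*+Z^1(\mathbf d)(Q_1-Q_*)+Z^2(\mathbf d)(Q_2-Q_*).
\]
This has total mass one and satisfies \eqref{resilient} by \eqref{vote}. It remains to choose the parameters so that it is nonnegative.

\medskip\noindent
\textbf{Step 3: positivity.} First take $\gamma=0$, so that $\zeta_j^\theta\in\{0,1/\beta_1\}$. On such vectors, $\mathrm{Maj}$ is zero if at most $2K$ coordinates are nonzero, and otherwise tends to $1$ as $\beta_1\to1$. Set $n_0=\lceil C/\delta\rceil$, so that $\beta_1\ge1-e^{-\pi_0C/4}$. For a sufficiently large constant $C$, we then have $0\le Z^\theta(\mathbf d)\le2$ for every $\mathbf d$.

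The squared Hellinger distance between $g_0$ and $g_1$ is $O(\delta^2)$. By subadditivity over products, $\Delta=O(\sqrt n\,\delta)=O(\sqrt\delta)$, uniformly in $\mathbf x$. Fix a rational $\delta$ small enough that $\Delta\le1/8$. Since $Q_\theta-Q_*\ge-\Delta Q_*$, we obtain
\[
R(\cdot\mid\mathbf x,\mathbf d)\ge(1-4\Delta)Q_*>0\qquad\text{for all }\mathbf x,\mathbf d .
\]
With $\delta$ and $n_0$ fixed, $R$ has finitely many entries, each continuous in $\gamma$ at zero. They remain positive for a sufficiently small rational $\gamma>0$, and for this $\gamma$ they are all rational. \eop

\subsection{Proof of Lemma \ref{l:circuit}}\label{p:circuit}
\textbf{Step 1: a masked Boolean circuit.} All sums in this step are modulo $2$. We use $K+1$ lanes, indexed cyclically by $i$. After stage $l$, lane $i$ holds a table $A_i^l:\{0,1\}^{r-l}\to\{0,1\}$. Initially one lane holds the truth table of $f$, and the others hold zero. At stage $l=1,\ldots,r$, draw independent uniform tables $U_i^l$ and compute
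\[
A_i^l(\cdot)=A_i^{l-1}(w_l,\cdot)+U_i^l(\cdot)+U_{i+1}^l(\cdot).
\]
The selection between entries $a_0,a_1$ is computed as $a_0+w_l(a_0+a_1)$, so only two-input AND and XOR gates are needed. Each gate in lane $i$ at stage $l$ depends only on $A_i^{l-1}$, $w_l$ and the masks $U^l$. The masks cancel in the sum over lanes, so $\sum_iA_i^r=f(w)$. A final chain of XOR gates computes this sum.

Fix at most $K$ gates or mask bits. Let $V$ be the set of stages that contain one of them; gates in the final chain belong to no stage. Choose a set $I$ of exactly $K$ lanes that includes the lane of every selected gate outside the final chain.

The tables $(U_i^l+U_{i+1}^l)_{i\in I}$ are independent and uniform. For $l\notin V$, therefore, $A_I^l$ is uniform and independent of $w$ and of all earlier masks. For $l\in V$, it is a function of $A_I^{l-1}$, $w_l$ and $U^l$. Consequently, the joint law of
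\begin{equation}\label{view}
(A_I^l)_{0\le l\le r},\qquad (U^l)_{l\in V},
\end{equation}
given $w$, depends only on $w_V$. The inputs of the selected gates within stages, and the selected mask bits, are functions of \eqref{view} and $w_V$. The final bit of the remaining lane is $f(w)+\sum_{i\in I}A_i^r$. Hence the inputs of all gates in the final chain are functions of \eqref{view} and $f(w)$.

\medskip\noindent
\textbf{Step 2: implementation by ordinary nodes.} The mask bits are fair coins. Represent a signal by two affine functions $I_0,I_1$ of node bits. If the signal has value $a$, then $I_a=1$ and $I_{1-a}=0$. If it is erased, both are zero. An input or mask bit $u$ is represented by $(1-u,u)$, and a constant by constant functions. These signals are never erased.

A gate with input signals $I,I'$ has two layers. The first has four nodes, indexed by $(a,a')\in\{0,1\}^2$, with drives $I_a+I'_{a'}-1$. The second has two nodes, which represent the output. The drive of the node for a given output value is the sum of the first-layer bits whose indices produce that value. All these nodes have the same success probability $\rho$, and each has at most three parents.

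If an input is erased, so is the output. Otherwise exactly one first-layer node has drive $1$, and if it fires, exactly one second-layer node has drive $1$. We may therefore generate the circuit using one Bernoulli$(\rho)$ variable per layer of each gate, independently of $w$ and the masks. These variables alone determine which signals are erased, and every signal that is not erased has its correct value.

For $\rho$ close to $1$, the final signal survives with a probability $\rho_*>1/2$. Let $v$ be an ordinary node whose drive is $I_1$ of the final signal, with success probability $1/(2\rho_*)$. Then $v=f(w)e$, where $e$ is a fair bit determined by the success variables.

Given the success variables, each bit of a gate is a function of the correct values of that gate's two inputs. Apply Step 1 to the gates and mask bits that contain the nodes of $O$. This gives $|V|\le|O|$, and shows that the joint law of $v$ and the bits of $O$ depends on $w$ only through $(w_V,f(w))$. \eop

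\end{document}
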